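\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Msc}{M_{\mathrm{sc}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{Sharp global convergence rates of Newton's method\\ for strongly self-concordant functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known quadratic estimates for Newton's method on strongly self-concordant functions guarantee progress only when the Newton decrement is small. We prove a quadratic estimate for the damped method that guarantees progress everywhere. Let $M$ be the constant of the class and let $\sigma(x)^2=\nabla f(x)^T(x-x^*)$. With the classical damping, every step satisfies $\sigma(x_{k+1})\le M\sigma(x_k)^2/(1+M\sigma(x_k))$. An analogous inequality, with the best possible constant, holds for every larger multiple of this damping. It follows that the first phase of the classical method takes $\Theta(\Lambda^{4/3})$ steps in the worst case, where $\Lambda$ is the scaled initial decrement. In terms of the scaled initial gap $\Delta$, the worst case is $(1+o(1))\sqrt{\Delta\ln\Delta/24}$, in place of the earlier bound $O(\Delta)$. For the pure method we determine the exact radius of convergence in the local norms.
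\end{abstract}

\noindent\textbf{Keywords:} damped Newton method, strong self-concordance, quadratic rates, worst-case complexity

\section{Introduction}

Newton's method does not depend on the choice of coordinates, and the self-concordant functions of Nesterov and Nemirovskii \cite{NN} admit an analysis with the same invariance. These are the convex functions with
\begin{equation}\label{eq:sc}
|D^3f(x)[u,u,u]|\le 2\Msc\,\bigl(u^T\nabla^2f(x)u\bigr)^{3/2}.
\end{equation}
The standard analysis has two phases \cite{Nes}. While the Newton decrement is large, a damped step lowers $f$ by a constant. Once the decrement is small, it decreases quadratically. The resulting bound on the first phase is proportional to the initial gap $f(x_0)-f(x^*)$.

Both phases have been refined. Hildebrand \cite{Hil} computed the exact worst-case decrement after one step, for small decrements. Dvurechensky and Nesterov \cite{DN} replaced the first phase by a path-following scheme, whose cost is the square root of the gap up to a logarithmic factor. They also showed that cubic regularization is faster still on strongly convex functions with Lipschitz Hessian. Under Lipschitz or H\"older conditions in the local norms, Hanzely et al.\ \cite{AICN,HAT} obtained global rates for longer Newton steps, in terms of the size of a level set. For nonlinear equations in a fixed norm, Polyak and Tremba \cite{PT} gave a step size under which the residual first drops by a constant per iteration and then converges quadratically. Their step size depends on the chosen norm.

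Strongly self-concordant functions were introduced by Rodomanov and Nesterov \cite{RN} in the study of quasi-Newton methods. The work closest to ours is that of Tsipinakis and Parpas \cite{TP}, who proved quadratic estimates of the decrement for the pure and the damped Newton method on this class. Their estimates give a decrease only near the solution. Elsewhere they use the self-concordant theory, and so their bound on the first phase is again linear in the gap.

In this paper we remove the restriction to small decrements, without changing the method or the assumptions. The decrement cannot be the measure of progress for this purpose, because it may grow by an unbounded factor along the iterates. We use instead the square root of the symmetrized Bregman divergence from the solution. (A divergence of this kind was used by Permenter \cite{Per} to analyze a Newton method on symmetric cones.) Our main result, Theorem~\ref{thm:main}, is a single inequality for this quantity. It gives a decrease of constant size far from the solution, and the quadratic rate with its optimal constant near the solution. The theorem also sharpens both decrement estimates of \cite{TP} and gives the exact radius of convergence of the pure method. In Theorem~\ref{thm:count} we deduce bounds on the first phase in terms of the initial decrement alone and of the initial gap alone. Theorem~\ref{thm:lower} shows that the former has the right order and that the latter is asymptotically exact.

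\section{Preliminaries}

Throughout, $f:\R^n\to\R$ is twice continuously differentiable, has a positive definite Hessian, and attains its minimum at $x^*$. The local norms and the Newton decrement are
\[
\|u\|_x=\bigl(u^T\nabla^2f(x)u\bigr)^{1/2},\qquad
\|g\|_x^*=\bigl(g^T\nabla^2f(x)^{-1}g\bigr)^{1/2},\qquad
\lambda(x)=\|\nabla f(x)\|_x^*.
\]
We study the iteration
\begin{equation}\label{eq:newton}
x_{k+1}=x_k-\frac{1}{1+\alpha_k}\nabla^2f(x_k)^{-1}\nabla f(x_k),\qquad \alpha_k\ge0.
\end{equation}
The two theorems in this section are quoted for comparison, and our proofs do not use them.

\begin{theorem}[{\cite{Nes}; \cite[Theorem 2]{DN}}]\label{thm:classical}
Let $f$ satisfy \eqref{eq:sc}, let $\alpha_k=\Msc\lambda(x_k)$, and put $\omega(t)=t-\ln(1+t)$. Then
\[
f(x_{k+1})\le f(x_k)-\Msc^{-2}\,\omega(\Msc\lambda(x_k)),\qquad
\lambda(x_{k+1})\le2\Msc\lambda(x_k)^2 .
\]
\end{theorem}

\begin{definition}[\cite{RN}]\label{def:ssc}
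The function $f$ is strongly self-concordant with constant $M>0$ if
\[
\nabla^2f(y)-\nabla^2f(x)\preceq M\|y-x\|_z\,\nabla^2f(w)\qquad\text{for all }x,y,z,w\in\R^n .
\]
\end{definition}

Every $\mu$-strongly convex function with $L$-Lipschitz Hessian has this property with $M=L/\mu^{3/2}$. Three times differentiable members of the class satisfy \eqref{eq:sc} with $\Msc=M/2$. The classical damping is therefore $\alpha_k=\frac12M\lambda(x_k)$.

\begin{theorem}[{\cite[Theorem 3.1]{TP}}]\label{thm:TP}
Let $f$ be strongly self-concordant with constant $M$, and write $t_k=M\lambda(x_k)$.
\begin{enumerate}
\item If $\alpha_k=0$, then $t_{k+1}\le\frac12\sqrt{1+t_k}\;t_k^2$.
\item If $\alpha_k=M\lambda(x_k)$, then
$t_{k+1}\le\sqrt{\dfrac{1+2t_k}{1+t_k}}\;\dfrac{3+3t_k}{2+3t_k}\;t_k^2\le\dfrac{3\sqrt2}{2}\,t_k^2$.
\end{enumerate}
\end{theorem}

The first estimate guarantees no decrease when $t_k\ge1.32$, and the second none when $t_k\ge0.68$.

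To use the freedom in the points $z$ and $w$ of Definition~\ref{def:ssc}, we set
\[
[u]=\inf_{z\in\R^n}\|u\|_z .
\]
This function is absolutely homogeneous; we will not need a triangle inequality for it. Taking infima over $z$ and $w$ in the definition, and exchanging $x$ and $y$, gives
\begin{equation}\label{eq:basic}
\bigl|\,\|u\|_y^2-\|u\|_x^2\,\bigr|\le M\,[y-x]\,[u]^2\qquad\text{for all }x,y,u\in\R^n .
\end{equation}
In particular,
\begin{equation}\label{eq:hess}
\frac{1}{1+M[y-x]}\nabla^2f(x)\preceq\nabla^2f(y)\preceq\bigl(1+M[y-x]\bigr)\nabla^2f(x).
\end{equation}
Besides the decrement, we use two affine-invariant measures of the error:
\[
\sigma(x)=\bigl(\nabla f(x)^T(x-x^*)\bigr)^{1/2},\qquad r(x)=[x-x^*].
\]
They appear only in the analysis, and the method never evaluates them.

All our strongly self-concordant examples are univariate. If $h:\R\to[1,\infty)$ is $1$-Lipschitz, let $f_h$ be the function with $f_h''=h$ and $f_h(0)=f_h'(0)=0$. Its minimizer is $0$. It is strongly self-concordant with $M=1$, because
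\[
h(y)-h(x)\le|y-x|\le|y-x|\,h(z)^{1/2}h(w).
\]

\section{Global rates for strongly self-concordant functions}

From now on $f$ is strongly self-concordant with constant $M$. We first prove three lemmas and the main theorem. We then count the steps of the first phase and compare the results with those of the previous section.

Replacing $f$ by $M^2f$ makes the constant equal to $1$ and leaves the Newton directions unchanged. It multiplies $\lambda$, $\sigma$, $r$ and the norms $\|\cdot\|_x$ by $M$. We therefore state the theorems for general $M$, and \emph{take $M=1$ in all lemmas and proofs}.

\begin{lemma}\label{lem:taylor}
Let $x,p\in\R^n$ and $R=\nabla f(x+p)-\nabla f(x)-\nabla^2f(x)p$. Then, for all $v,w\in\R^n$,
\begin{equation}\label{eq:rem}
|v^TR|\le\tfrac12[p]^2[v],\qquad \|R\|_w^*\le\tfrac12[p]^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:cubic}
f(x+p)\le f(x)+\nabla f(x)^Tp+\tfrac12\|p\|_x^2+\tfrac16[p]^3 .
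\end{equation}
\end{lemma}

\begin{proof}
The function
\[
B(y)=f(y+p)-f(y)-\nabla f(y)^Tp=\int_0^1(1-t)\|p\|_{y+tp}^2\,dt
\]
is differentiable, and $\nabla B(x)=R$. By \eqref{eq:basic}, $|B(x+\varepsilon v)-B(x)|\le\frac12\varepsilon[v][p]^2$ for $\varepsilon>0$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives the first inequality in \eqref{eq:rem}. The second follows from $[v]\le\|v\|_w$. For \eqref{eq:cubic}, insert $\|p\|_{x+tp}^2\le\|p\|_x^2+t[p]^3$ into the integral for $B(x)$.
\end{proof}

The next lemma shows that $\sigma$ agrees with $\lambda$ to first order near $x^*$. It also bounds $\sigma$ at every point, however large the decrement is.

\begin{lemma}\label{lem:compare}
Let $x\in\R^n$, and write $\lambda=\lambda(x)$, $\sigma=\sigma(x)$, $r=r(x)$ and $\Delta=f(x)-f(x^*)$. Then:
\begin{enumerate}
\item[(a)] $r\le\sigma$ and $r^2/2\le\Delta\le\sigma^2$;
\item[(b)] $\sigma^2\le(1+\sigma/2)\lambda^2$ and $\lambda^2\le(1+\sigma/2)\sigma^2$;
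\item[(c)] $\sigma\le\lambda+0.72\,\lambda^{4/3}$;
\item[(d)] if $\Delta\ge1$, then $\sigma^2\le5\Delta^{7/6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $e=x-x^*\ne0$. Put $\varphi(t)=\|e\|_{x-te}^2$. Since $\nabla f(x^*)=0$, Taylor's formula gives
\[
\sigma^2=\int_0^1\varphi(t)\,dt,\qquad \Delta=\int_0^1t\,\varphi(t)\,dt .
\]
We have $\varphi\ge r^2$, and $\varphi$ is $r^3$-Lipschitz by \eqref{eq:basic}. Also $r>0$: if $r=0$, then \eqref{eq:basic} would make $\|e\|_z$ independent of $z$, and hence zero.

(a) This follows from the two integrals and $\varphi\ge r^2$.

(b) Let $G=\int_0^1\nabla^2f(x-te)\,dt$. Then $\nabla f(x)=Ge$, so $\sigma^2=\nabla f(x)^TG^{-1}\nabla f(x)$. As in \cite{RN}, we integrate \eqref{eq:hess} and use $\int_0^1(1+tr)^{-1}dt\ge(1+r/2)^{-1}$ to get
\[
(1+r/2)^{-1}\nabla^2f(x)\preceq G\preceq(1+r/2)\nabla^2f(x).
\]
Both inequalities now follow from $r\le\sigma$.

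(c) We first show that
\begin{equation}\label{eq:phi0}
\varphi(0)-\sigma^2\le\sqrt{2r^3(\sigma^2-r^2)} .
\end{equation}
Let $m=\varphi(0)-r^2\ge0$, so that $\varphi(t)-r^2\ge\max\{0,m-r^3t\}$. If $m\le r^3$, integration gives $\sigma^2-r^2\ge m^2/(2r^3)$, and \eqref{eq:phi0} follows from $\varphi(0)-\sigma^2\le m$. If $m>r^3$, integration gives $\sigma^2-r^2\ge m-r^3/2$. Then $\varphi(0)-\sigma^2\le r^3/2\le\sigma^2-r^2$, which again implies \eqref{eq:phi0}.

As a function of $r\in[0,\sigma]$, the right-hand side of \eqref{eq:phi0} is largest when $r^2=\frac35\sigma^2$. Hence
\[
\varphi(0)\le\sigma^2+\kappa\sigma^{5/2},\qquad\text{where }\kappa^2=\tfrac45\bigl(\tfrac35\bigr)^{3/2}<0.72^3 .
\]
The Cauchy--Schwarz inequality gives $\sigma^4\le\lambda^2\varphi(0)$. Therefore
\[
1\le\Bigl(\frac\lambda\sigma\Bigr)^2+\Bigl(\frac{0.72\,\lambda^{4/3}}{\sigma}\Bigr)^{3/2}.
\]
If the two fractions in parentheses had sum less than $1$, the right-hand side would be less than $1$. This proves (c).

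(d) Let $0<\eta\le\frac12$. Then $\int_\eta^1\varphi\le\Delta/\eta$, and the Lipschitz property gives $\int_0^\eta\varphi\le\int_\eta^{2\eta}\varphi+r^3\eta^2$. With (a), we obtain $\sigma^2\le2\Delta/\eta+(2\Delta)^{3/2}\eta^2$. Take $\eta=\frac12\Delta^{-1/6}$.
\end{proof}

We now consider one step of \eqref{eq:newton}. Write $\lambda_k$, $\sigma_k$, $r_k$ for the values at $x_k$, and set
\[
e_k=x_k-x^*,\qquad \gamma_k=\frac1{1+\alpha_k},\qquad s_k=\|x_{k+1}-x_k\|_{x_k}=\gamma_k\lambda_k .
\]
The proof below starts from the usual residual identity for a damped step, as in \cite{PT}. To obtain \eqref{eq:core}, we pair that identity with $e_{k+1}$ rather than take its norm. No change of local norm is then needed.

\begin{lemma}\label{lem:step}
For every $\alpha_k\ge0$,
\begin{align}
\sigma_{k+1}^2&\le(1-\gamma_k)(\sigma_k^2-\lambda_ks_k)+\tfrac12s_k^2\,r_{k+1},\label{eq:core}\\
\lambda_{k+1}&\le(1-\gamma_k)\sqrt{1+s_k}\,\lambda_k+\tfrac12s_k^2,\label{eq:lam}\\
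f(x_k)-f(x_{k+1})&\ge\lambda_ks_k-\tfrac12s_k^2-\tfrac16s_k^3 .\label{eq:descent}
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:taylor} with $x=x_k$ and $p=x_{k+1}-x_k$. Here $[p]\le s_k$, $\nabla f(x_k)^Tp=-\lambda_ks_k$, and
\[
\nabla f(x_{k+1})=(1-\gamma_k)\nabla f(x_k)+R .
\]
The inner product of this identity with $e_{k+1}=e_k+p$ gives \eqref{eq:core}, by \eqref{eq:rem}. Its norm $\|\cdot\|_{x_{k+1}}^*$ gives \eqref{eq:lam}, by \eqref{eq:hess} and \eqref{eq:rem}. Finally, \eqref{eq:descent} follows from \eqref{eq:cubic}.
\end{proof}

Our main result covers the pure method and a family of damping rules. In this family, $c=\frac12$ is the classical rule and $c=1$ is the rule of \cite{TP}.

\begin{theorem}\label{thm:main}
Let $(x_k)$ be generated by \eqref{eq:newton} from an arbitrary $x_0\in\R^n$.
\begin{enumerate}
\item If $\alpha_k=0$ for all $k$, then
\begin{equation}\label{eq:pure}
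\lambda(x_{k+1})\le\frac M2\lambda(x_k)^2,\qquad r(x_{k+1})\le\frac M2r(x_k)^2 .
\end{equation}
If moreover $q=Mr(x_0)/2<1$, then $x_k\to x^*$ and $M\lambda(x_k)\le7q^{2^k}$ for all $k\ge1$.
\item Let $c\ge\frac12$ and $a=c+\frac12$. If $\alpha_k=cM\lambda(x_k)$ for all $k$, then $\lambda(x_{k+1})\le aM\lambda(x_k)^2$ and
\begin{equation}\label{eq:main}
\sigma(x_{k+1})\le\frac{aM\,\sigma(x_k)^2}{1+aM\,\sigma(x_k)}\qquad\text{for all }k\ge0 .
\end{equation}
\end{enumerate}
In none of these four recursions can the constant $M/2$ or $aM$ be lowered. The pure method may fail to converge when $q=1$.
\end{theorem}

\begin{proof}
\emph{Part 1.} This part adapts the classical Newton--Mysovskikh argument \cite{Mys,DP} to the function $[\,\cdot\,]$. The first inequality is \eqref{eq:lam} with $\gamma_k=1$. For the second, note that $\nabla^2f(x_k)e_{k+1}=\nabla^2f(x_k)e_k-\nabla f(x_k)$. This is the remainder $R$ of Lemma~\ref{lem:taylor} for $x=x_k$ and $p=-e_k$. Thus
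\[
r_{k+1}\le\|e_{k+1}\|_{x_k}=\|R\|_{x_k}^*\le\tfrac12r_k^2 .
\]
Let $q<1$. By induction, $r_k\le\|e_k\|_{x_{k-1}}\le2q^{2^k}$ for $k\ge1$. Applying \eqref{eq:basic} from $x_{k-1}$ to $x^*$, and then from $x^*$ to $x_k$, gives
\[
\|e_k\|_{x_k}^2\le\|e_k\|_{x_{k-1}}^2+(r_{k-1}+r_k)r_k^2\le5\bigl(2q^{2^k}\bigr)^2 .
\]
Hence $\lambda_k=\|e_{k+1}-e_k\|_{x_k}\le(2+2\sqrt5)q^{2^k}\le7q^{2^k}$. By Lemma~\ref{lem:compare}(a),(c), $f(x_k)\to f(x^*)$. Since $f$ is strictly convex, $x_k\to x^*$.

\emph{Part 2.} Fix $k$, drop it from the notation, and assume $x_k\ne x^*$. We have
\[
s=\frac{\lambda}{1+c\lambda},\qquad 1-\gamma=cs=c\gamma\lambda,\qquad \sqrt{1+s}\le1+\frac\lambda2\le\frac1\gamma .
\]
So \eqref{eq:lam} gives $\lambda_{k+1}\le c\lambda^2+\frac12\lambda^2=a\lambda^2$.

To prove \eqref{eq:main}, define
\[
Q(t)=t^2-\tfrac12s^2t-cs(\sigma^2-\lambda s),\qquad y=\frac{a\sigma^2}{1+a\sigma}.
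\]
By \eqref{eq:core} and $r_{k+1}\le\sigma_{k+1}$, we have $Q(\sigma_{k+1})\le0$. The polynomial $Q$ is strictly increasing on $[s^2/4,\infty)$. To conclude that $\sigma_{k+1}\le y$, it therefore suffices to show that $y\ge s^2/4$ and $Q(y)\ge0$.

We have $s\le\lambda/(1+\lambda/2)$. If $\lambda\le\sigma$, this gives $s\le\sigma/(1+\sigma/2)$. If $\lambda>\sigma$, it gives $s\le\lambda/(1+\sigma/2)$, and we bound $\lambda$ by Lemma~\ref{lem:compare}(b). In both cases
\[
s^2\le\frac{\sigma^2}{1+\sigma/2}\le\frac{2\sigma^2}{1+\sigma}\le2y,
\]
where the last step uses $a\ge1$. Thus $y\ge s^2/4$.

Next put $u=a\sigma$, $\xi=\lambda/\sigma$ and $b=c/a\in[\frac12,1)$. Then
\[
c\lambda=b\xi u,\qquad \frac\sigma2=(1-b)u,\qquad y=\frac{\sigma u}{1+u},\qquad s=\frac{\xi\sigma}{1+b\xi u}.
\]
The number $P=(1+b\xi u)^2(1+u)^2Q(y)/(u\sigma^2)$ has the same sign as $Q(y)$. Substituting, collecting powers of $u$, and regrouping, we find
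\begin{align*}
P&=u(1+b\xi u)^2-(1-b)\xi^2u(1+u)-b\xi(1+u)^2(1+b\xi u-\xi^2)\\
&=-b\xi(1-\xi^2)+u\Bigl((1-\xi^2)(1-2b\xi)+b(1-b)\xi^2\Bigr)\\
&\qquad+u^2\Bigl(b\xi(1-\xi)^2+(2b-1)(1-b)\xi^2\Bigr)\\
&=b(1-\xi)^2\Bigl((1+\xi)(1+2u)+\xi u^2\Bigr)
+\Bigl(b+(2b-1)u\Bigr)\Bigl(\xi^2\bigl(1+(1-b)u\bigr)-1\Bigr).
\end{align*}
The first term of the last line is nonnegative. In the second term, the first factor is positive because $b\ge\frac12$. The other factor equals $(1+\sigma/2)\lambda^2/\sigma^2-1$, which is nonnegative by Lemma~\ref{lem:compare}(b). Hence $Q(y)\ge0$, and \eqref{eq:main} is proved.

\emph{Sharpness.} Take $f=f_h$ with $h(x)=1+\max\{x,0\}$, and $\alpha_0=c\lambda(x_0)$ with any $c\ge0$. As $x\to0$, each of $\lambda(x)$, $\sigma(x)$ and $r(x)$ equals $|x|+O(x^2)$. As $x_0\downarrow0$,
\[
x_1=x_0-\frac1{1+c\lambda(x_0)}\cdot\frac{x_0+x_0^2/2}{1+x_0}=\bigl(c+\tfrac12\bigr)x_0^2+O(x_0^3).
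\]
So the constants in all four recursions are optimal. Finally, take $h(x)=\max\{1,3-|x|\}$. Then $f_h'(\pm2)=\pm4$ and $h(\pm2)=1$. The pure method started at $x_0=2$ alternates between $2$ and $-2$, and $r(x_0)=2$.
\end{proof}

The right-hand side of \eqref{eq:main} is less than $\sigma(x_k)$ whenever $x_k\ne x^*$. For large $\sigma(x_k)$ it is about $\sigma(x_k)-1/(aM)$, and for small $\sigma(x_k)$ it is about $aM\sigma(x_k)^2$. We now convert this into estimates for the decrement. Let
\[
\Lambda=M\lambda(x_0),\qquad \Delta=M^2\bigl(f(x_0)-f(x^*)\bigr),\qquad \Psi(t)=t+\ln(1+t)+2 .
\]

\begin{theorem}\label{thm:count}
In the setting of part 2 of Theorem~\ref{thm:main}, let $K$ be the first index with $aM\sigma(x_K)\le\frac12$. Then
\begin{equation}\label{eq:tail}
M\lambda(x_{K+j})\le2^{\,1-2^j}\qquad\text{for all }j\ge0,
\end{equation}
and
\begin{equation}\label{eq:KLambda}
K\le\Psi\bigl(aM\sigma(x_0)\bigr)\le\Psi\bigl(a\Lambda+0.72\,a\Lambda^{4/3}\bigr).
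\end{equation}
If $\Delta\ge1$ and $T=\frac16\ln\Delta+4$, then also
\begin{equation}\label{eq:KDelta}
K\le c\sqrt{T\Delta}+\tfrac32T+\Psi\bigl(a\sqrt\Delta\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Put $u_k=a\sigma_k$, so that $u_{k+1}\le u_k^2/(1+u_k)$. The function $W(u)=u+\ln u$ is increasing. Since $\ln t\le t-1$,
\[
W\Bigl(\frac{u^2}{1+u}\Bigr)=W(u)-\frac u{1+u}+\ln\frac u{1+u}\le W(u)-1 .
\]
As long as $u_k>\frac12$, we therefore have $-1<W(u_k)\le W(u_0)-k$. This shows that $K$ is finite and $K\le\Psi(u_0)$. Lemma~\ref{lem:compare}(c) completes the proof of \eqref{eq:KLambda}. Next, $u_{k+1}\le u_k^2$ gives $\sigma_{K+j}\le u_{K+j}\le2^{-2^j}$, and \eqref{eq:tail} follows from Lemma~\ref{lem:compare}(b).

It remains to prove \eqref{eq:KDelta}. Let $\delta_k=f(x_k)-f(x_{k+1})$. Since $s_k\le1/c\le2$ and $cs_k=1-\gamma_k$, inequality \eqref{eq:descent} gives
\begin{equation}\label{eq:product}
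\gamma_k\delta_k\ge s_k^2\Bigl(1-\gamma_k\bigl(\tfrac12+\tfrac16s_k\bigr)\Bigr)\ge s_k^2(1-\gamma_k)=\frac{(1-\gamma_k)^3}{c^2}.
\end{equation}
In particular $f(x_k)$ is nonincreasing, so $r_k^2\le2\Delta$ for all $k$ by Lemma~\ref{lem:compare}(a).

Suppose that $\lambda_k>0$. By \eqref{eq:core} and $(r_{k+1}-4c\lambda_k)^2\ge0$,
\[
\sigma_{k+1}^2-(1-\gamma_k)\sigma_k^2
\le s_k^2\bigl(\tfrac12r_{k+1}-c\lambda_k\bigr)
\le\frac{s_k^2\,r_{k+1}^2}{16c\lambda_k}
=\gamma_k\,\frac{s_k}{16c}\,r_{k+1}^2
\le\gamma_k\frac\Delta2 .
\]
The resulting inequality $\sigma_{k+1}^2\le(1-\gamma_k)\sigma_k^2+\gamma_k\Delta/2$ is trivial when $\lambda_k=0$. With $\tau_k=\sum_{j<k}\gamma_j$, induction and Lemma~\ref{lem:compare}(d) give
\[
\sigma_k^2\le \exp(-\tau_k)\,\sigma_0^2+\tfrac12\Delta\le5\exp(-\tau_k)\,\Delta^{7/6}+\tfrac12\Delta .
\]
By \eqref{eq:tail}, $\gamma_k\to1$. So there is a first index $N$ with $\tau_N\ge T-1$, and it satisfies $\tau_N\le T$. Since $5\exp(-3)<\frac12$, we have $\sigma_N^2\le\Delta$. Applying \eqref{eq:KLambda} to the sequence started at $x_N$ yields
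\[
K\le N+\Psi\bigl(a\sqrt\Delta\bigr).
\]

To bound $N$, we weigh the step sizes against the decreases of $f$, as Dvurechensky and Nesterov do for path-following \cite[Theorem 5]{DN}. By \eqref{eq:product},
\[
c\sqrt{\gamma_k\delta_k}\ge(1-\gamma_k)^{3/2}\ge1-\tfrac32\gamma_k .
\]
Summing over $k<N$ and using the Cauchy--Schwarz inequality gives
\[
N\le c\Bigl(\tau_N\sum_{k<N}\delta_k\Bigr)^{1/2}+\tfrac32\tau_N\le c\sqrt{T\Delta}+\tfrac32T .\qedhere
\]
\end{proof}

The damped iterates satisfy
\begin{equation}\label{eq:short}
\|x_{k+1}-x_k\|_{x_k}\le\frac1{cM}\qquad\text{for all }k .
\end{equation}
The next theorem gives lower bounds for every sequence with this property, however it is computed. The idea of bounding short-step methods by the distance they must travel in the local metric comes from Nesterov and Todd \cite{NT}.

\begin{theorem}\label{thm:lower}
Fix $c\ge\frac12$ and $M>0$. For every sufficiently large value of $\Lambda$, there are a univariate strongly self-concordant function with constant $M$ and a point $x_0$ realizing this value, such that every sequence satisfying \eqref{eq:short} needs at least
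\[
0.59\,c\,\Lambda^{4/3}
\]
steps to reach a point with $M\lambda\le1$. The same holds for every sufficiently large value of $\Delta$, with the bound
\[
(c-o(1))\sqrt{\tfrac16\Delta\ln\Delta}\qquad(\Delta\to\infty).
\]
\end{theorem}

\begin{proof}
For the first bound, let $\ell\ge1$ and take $f=f_h$ with
\begin{equation}\label{eq:example}
h(x)=1+\max\bigl\{x-\tfrac32\ell^2,\,0\bigr\},\qquad x_0=\tfrac32\ell^2+\ell .
\end{equation}
Then $\Lambda=(2\ell^2+\ell)/\sqrt{1+\ell}\sim2\ell^{3/2}$ as $\ell\to\infty$, and by continuity $\Lambda$ takes all large values. For $x>1$ we have $f'(x)\ge x$ and $h(x)\le x$, so $\lambda(x)\ge\sqrt x>1$. Since $h\ge1$, each step moves by at most $1/c$. The number of steps is thus at least
\[
c(x_0-1)\sim\tfrac32\,2^{-4/3}\,c\,\Lambda^{4/3},
\]
and $\frac32\,2^{-4/3}>0.595$.

For the second bound, let $\nu\ge16$, $\varepsilon=(2/\nu)^{1/3}$ and $x_0=\nu(1-\varepsilon)\ge8$. Define
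\[
w(x)=1-\frac{\min\{\max\{x,0\},x_0\}}{\nu},\qquad h(x)=w(x)^{-2}.
\]
The function $w$ takes values in $[\varepsilon,1]$ and is $1/\nu$-Lipschitz. Hence $h\ge1$, and $h$ is Lipschitz with constant $2/(\nu\varepsilon^3)=1$. Take $f=f_h$.

On $[0,x_0]$ we have $f'(x)=\nu(1/w(x)-1)=x/w(x)$, and so $\lambda(x)=x$. For $x>x_0$ we have $\lambda(x)>x_0$. Therefore $\lambda(x)\le1$ implies $x\le1$, and hence $w(x)\ge1-1/\nu$. Condition \eqref{eq:short} reads $|x_{k+1}-x_k|\le w(x_k)/c$, which gives
\[
w(x_{k+1})\le\Bigl(1+\frac1{c\nu}\Bigr)w(x_k),\qquad\text{so}\qquad w(x_k)\le\varepsilon\exp\Bigl(\frac{k}{c\nu}\Bigr).
\]
Put $\theta=\ln(1/\varepsilon)=\frac13\ln(\nu/2)$. Then $\lambda(x_k)\le1$ requires
\[
k\ge c\nu\bigl(\theta+\ln(1-1/\nu)\bigr)\ge c(\nu\theta-2).
\]
Integrating $f'$ gives $\Delta=\nu^2(\theta-1+\varepsilon)$, which takes all large values. As $\nu\to\infty$, we have $\Delta\sim\nu^2\theta$ and $\ln\Delta\sim6\theta$. Hence $\nu\theta\sim\sqrt{\frac16\Delta\ln\Delta}$.
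\end{proof}

By \eqref{eq:tail}, $M\lambda(x_K)\le1$, so both lower bounds apply to $K$. For fixed $c$, the worst case of $K$ over all dimensions, functions and starting points with a given large $\Lambda$ thus lies between $0.59\,c\,\Lambda^{4/3}$ and $(0.72\,a+o(1))\Lambda^{4/3}$. The worst case for a given large $\Delta$ equals
\[
(c+o(1))\sqrt{\tfrac16\Delta\ln\Delta}.
\]
In particular, the logarithm cannot be removed. Among all methods obeying \eqref{eq:short}, the damped Newton method is asymptotically optimal in terms of $\Delta$, including the leading constant.

We next compare these results with Theorem~\ref{thm:TP}. For the damping $\alpha_k=M\lambda(x_k)$, our bound $\frac32M\lambda(x_k)^2$ replaces the uniform constant $3\sqrt2/2$ by the optimal one. The main gain is \eqref{eq:main}, which guarantees a decrease on the whole space rather than for $M\lambda<0.68$ only. It shortens the bound on the first phase from the $O(\Delta)$ of \cite{TP} to $O(\sqrt{\Delta\ln\Delta})$. The change from $\lambda$ to $\sigma$ is needed here. In example \eqref{eq:example} the damped iterates must visit the interval $[\frac32\ell^2-\frac1c,\frac32\ell^2]$, where $\lambda(x)=x$ for large $\ell$. The decrement therefore rises from $\Lambda$ to order $\Lambda^{4/3}$ before it falls.

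For the pure method, \eqref{eq:pure} removes the factor $\sqrt{1+M\lambda}$ and gives convergence whenever $M\lambda(x_0)<2$. We do not claim that this threshold on the decrement is the largest possible. The exact statement concerns the distance: the method converges if $\|x_0-x^*\|_z<2/M$ for some $z$, and the radius $2/M$ cannot be increased. This region can contain points of arbitrarily large decrement, as $h(x)=\max\{1,A-|x|\}$ with $x_0=1$ and $A\to\infty$ shows.

Finally, neither bound on the first phase extends to general self-concordant functions. The function $f(x)=x-\ln x$ on $(0,\infty)$ has $\Msc=1$, and $\lambda(x)=1-x$ on $(0,1)$. Every step \eqref{eq:newton} at most doubles $x$. From a small $x_0$, at least $\log_2(1/x_0)-1$ steps are needed to reach $\lambda\le\frac12$, although $\lambda(x_0)<1$ and $f(x_0)-f(x^*)\le\ln(1/x_0)$. On that class the initial decrement does not bound the first phase, and the linear dependence on the gap that follows from Theorem~\ref{thm:classical} is attained.

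\section{Conclusions}

On strongly self-concordant functions, the damped Newton method obeys one contractive quadratic recursion from every starting point, and the constant in this recursion is optimal. The first phase has worst-case length of order $\Lambda^{4/3}$, so it can be bounded from the derivatives at $x_0$ before the method is run. In terms of the initial gap, its worst-case length is $(c+o(1))\sqrt{\Delta\ln\Delta/6}$, whereas the same method can need order $\Delta$ steps on self-concordant functions. The pure method has convergence radius exactly $2/M$ in the local norms. Our lower bounds concern steps of bounded local length; they do not apply to longer steps or to regularized methods.

\end{document}
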